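\documentclass[runningheads]{llncs}

\usepackage{amssymb,amsmath}

\newcommand{\ifandonlyif}{\textit{iff} }
\newcommand{\conv}[1]{\overline{#1}}
\newcommand{\dia}[1]{\langle #1 \rangle}
\newcommand{\iimp}{\supset}
\newcommand{\ieq}{\supset\subset}
\newcommand{\inc}{\sqsubseteq}
\newcommand{\gr}{\mathcal{G}}
\newcommand{\lo}{\mathsf{L}}
\newcommand{\lof}{\mathsf{L}^{+}}
\newcommand{\los}{\mathsf{S}}
\newcommand{\hil}{\mathsf{H}}
\newcommand{\com}{\mathrm{Com}}
\newcommand{\dir}{\mathrm{Dir}}
\newcommand{\qd}{\mathrm{QD}}
\newcommand{\pat}{\mathrm{Pat}}
\newcommand{\fr}{\mathrm{Fr}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}

\begin{document}

\title{Intuitionistic Grammar Logics with Undecidable Classes of Finite Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Lyon axiomatized the intuitionistic grammar logics of context-free path inclusions. For a finite grammar, his theorem lets one test in polynomial time whether a finite bi-relational frame validates the logic. We show that a single non-context-free inclusion can make this problem $\Pi^0_1$-complete. This happens for commutation, for directedness, and for every quasi-density condition $R^m \subseteq R^n$ with $2 \leq m < n$. The result holds with or without converse modalities, and also for the converse-free logics of first-order Kripke models. Commutation and directedness have two characters on each side, which is the least possible for a single inclusion. We also show that it is undecidable for which finite grammars the natural extension of Lyon's axiomatization is complete, and for which any finite axiomatization exists.
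\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{grammar logics} of Fari\~nas del Cerro and Penttonen~\cite{CerPen88} read a production $t \to s$ as a condition on frames: two worlds joined by a walk labeled $s$ must also be joined by a walk labeled $t$. Classically, the shape of the production is irrelevant to completeness. The Sahlqvist formula $\dia{s}A \iimp \dia{t}A$ axiomatizes the condition, and a frame validates the resulting logic exactly when it meets the condition.

\emph{Intuitionistic grammar logics} were introduced by Lyon~\cite{Lyo21}, building on the intuitionistic modal and tense logics of Fischer Servi~\cite{Ser84}, Plotkin and Stirling~\cite{PloSti86}, and Ewald~\cite{Ewa86}. He proved completeness for all combinations of seriality conditions and context-free productions, that is, productions in which $t$ is a single character. Longer strings are known to require care. Scott--Lemmon axioms are canonical over the intuitionistic base~\cite{Cel01}, but they correspond to conditions that also mention the intuitionistic order~\cite{PloSti86}. Moreover, Simpson~\cite[Ch.~6]{Sim94} observed that $\Diamond\Box A \iimp \Box\Diamond A$ is incomplete for directed first-order models. Such facts leave room for the hope that better axioms would carry Lyon's theorem over to all productions.

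We give an obstruction that does not depend on the choice of axioms. The \emph{recognition problem} for a logic asks whether a given finite frame validates all of its theorems. It is decidable for every finitely axiomatized logic, however hard theoremhood may be. In particular, the known undecidability of the general validity problem for intuitionistic grammar logics~\cite{Lyo22,Lyo25} concerns logics whose recognition problems are decidable. We prove that recognition is $\Pi^0_1$-complete for the logic of each of the conditions
$$
R_a \circ R_b \subseteq R_b \circ R_a, \qquad
R_a^{-1} \circ R_a \subseteq R_a \circ R_a^{-1}, \qquad
R_a^m \subseteq R_a^n \quad (2 \leq m < n).
$$
Hence the finite frames of these logics cannot be defined by finitely many axioms, or even by a sentence of second-order logic. The lower bound holds on frames whose intuitionistic order has no chain of three worlds. It is sharp in two respects: recognition takes polynomial time if the order is discrete, and also if the grammar consists of one production with a side of length at most one.

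The closest precedents are classical and three-dimensional. Hirsch and Hodkinson~\cite{HirHod01} used tilings to show that representability of finite relation algebras is undecidable. Hirsch, Hodkinson, and Kurucz~\cite{HirHodKur02} deduced that recognition is undecidable for the logics between $\mathsf{K}^3$ and $\mathsf{S5}^3$. We take from this work the idea of hiding a tiling problem in the representations of a finite structure. We also use diagram formulae in the style of Jankov~\cite{Jan63} and Fine~\cite{Fin74}. Our encoding rests on a specifically intuitionistic effect: an edge that is dominated by edges higher in the order may be used in a representation, but need not be.

Sect.~\ref{sec:logics} defines the logics, and Sect.~\ref{sec:finite} characterizes their finite frames by means of finite constraint systems, called patterns. Sect.~\ref{sec:frames} turns patterns back into frames. Sect.~\ref{sec:undec} proves the lower bounds and deduces that completeness and finite axiomatizability are undecidable properties of a grammar. Sect.~\ref{sec:conclusion} concludes.

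\section{Intuitionistic Grammar Logics}\label{sec:logics}

We follow~\cite{Lyo21}, working with a finite alphabet $\Sigma$. It consists of \emph{forward} characters $a, b, \ldots$ and their converses $\conv{a}, \conv{b}, \ldots$, where $\conv{\conv{x}} = x$. Formulae are built from propositional atoms and $\bot$ by $\lor$, $\land$, $\iimp$, and the modalities $\dia{x}$ and $[x]$ for $x \in \Sigma$. We write $A \ieq B$ for the conjunction of both implications. For a string $s$, the expressions $\dia{s}$ and $[s]$ denote the corresponding sequences of modalities. A string or formula is \emph{forward} if all of its characters are.

\begin{definition}[Graph, Frame]
A \emph{graph} is a non-empty set with binary relations $R_x$, for $x \in \Sigma$, such that $w R_x v$ \ifandonlyif $v R_{\conv{x}} w$. A \emph{(bi-relational) frame} is a graph with a preorder $\leq$ such that, for each $x$:
\begin{itemize}
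\item[(F1)] if $w R_x v \leq v'$, then $w \leq w' R_x v'$ for some $w'$;
\item[(F2)] if $w \leq w'$ and $w R_x v$, then $w' R_x v'$ for some $v' \geq v$.
\end{itemize}
\end{definition}

Since (F1) for $x$ is (F2) for $\conv{x}$, it suffices to check (F2) for all characters. When specifying a graph, we leave converse edges implicit. An \emph{$s$-walk} is a sequence of consecutive edges whose labels spell $s$, and $w R_s v$ means that an $s$-walk leads from $w$ to $v$. Thus $R_\varepsilon$ is the identity. We write $R_s(X)$ for the image of $X$ under $R_s$, and $\up w$ and $\dn w$ for the sets of worlds above and below $w$.

A \emph{model} on a frame assigns an upset to each atom. The connectives $\bot$, $\lor$, and $\land$ are evaluated locally, and:
\begin{itemize}
\item $w \Vdash A \iimp B$ \ifandonlyif every world in $\up w$ that satisfies $A$ satisfies $B$;
\item $w \Vdash \dia{x}A$ \ifandonlyif some world in $R_x(w)$ satisfies $A$;
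\item $w \Vdash [x]A$ \ifandonlyif every world in $R_x(\up w)$ satisfies $A$.
\end{itemize}
Every formula defines an upset, so we may also regard $\dia{x}$ and $[x]$ as operations on upsets. By (F1), the clause for $[x]$ extends to strings. A frame \emph{validates} a set of formulae if each of them holds at every world of every model on it. Identifying $\leq$-equivalent worlds does not affect validity, so we take finite input frames to be partially ordered.

\begin{definition}[Grammar, Logic]
An \emph{inclusion} is a pair of strings $s \inc t$ with $t \neq \varepsilon$. It is \emph{context-free} if $|t| = 1$. A \emph{grammar} $\gr$ is a finite set of inclusions, and is \emph{forward} if all of its strings are. A \emph{$\gr$-graph} or \emph{$\gr$-frame} is a graph or frame in which $R_s \subseteq R_t$ for each $s \inc t$ in $\gr$. The logic $\lo(\gr)$ is the set of formulae valid on all $\gr$-frames, and $\lof(\gr)$ is the set of its forward formulae.
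\end{definition}

We will also cover the first-order semantics of Simpson~\cite{Sim94}.

\begin{definition}[First-Order Frame]
Let $K$ be a poset of \emph{stages}, and let $(G_k)_{k \in K}$ be a family of $\gr$-graphs whose domains and relations increase with $k$. The associated \emph{first-order $\gr$-frame} consists of the pairs $(k,d)$ with $d \in G_k$. Its order is given by $(k,d) \leq (k',d)$ for $k \leq k'$, and its edges by $(k,d) R_x (k,d')$ for $d R_x d'$ in $G_k$. We let $\los(\gr)$ be the set of forward formulae valid on all such frames.
\end{definition}

These frames are $\gr$-frames, so $\lof(\gr) \subseteq \los(\gr)$. All three logics are recursively enumerable, by translation into classical first-order logic.

Let $\hil(\gr)$ extend the base calculus $\mathsf{HIK_m}(\Sigma)$ of~\cite{Lyo21} with the \emph{path axiom}
$$
(\dia{s}A \iimp \dia{t}A) \land ([t]A \iimp [s]A)
$$
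for each $s \inc t$ in $\gr$. The semantic clauses show that $\hil(\gr)$ is sound for $\lo(\gr)$. The following is the only further fact that we need about the calculus.

\begin{theorem}[Lyon~\cite{Lyo21}]\label{thm:lyon}
If every inclusion of $\gr$ is context-free, then $\hil(\gr)$ axiomatizes $\lo(\gr)$. This remains true if seriality conditions $\varepsilon \inc x\conv{x}$ are added to the grammar and the axioms $[x]A \iimp \dia{x}A$ to the calculus.
\end{theorem}

The \emph{recognition problem} for a set $\Lambda$ of formulae takes a finite frame as input and asks whether it validates $\Lambda$. Our lower bounds concern the grammars of \emph{commutation}, \emph{directedness}, and \emph{quasi-density} (the last name is taken from~\cite{LyoOst24}):
$$
\com := \{ab \inc ba\}, \qquad \dir := \{\conv{a}a \inc a\conv{a}\}, \qquad \qd_{m,n} := \{a^m \inc a^n\}.
$$

\section{Finite Frames and Patterns}\label{sec:finite}

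A finite frame can validate $\lo(\gr)$ without being a $\gr$-frame. In this section we determine when it does.

\begin{definition}[Pattern, Solution]
A \emph{pattern} $P$ is a finite graph together with sets $D_x \subseteq R_x$ of \emph{demands}, which need not be closed under converse. A \emph{$\gr$-solution} of $P$ is a $\gr$-graph $G$ with a surjective homomorphism $\ell : G \to P$ that \emph{meets} the demands: if $\ell(g) D_x v$, then $g R_x h$ for some $h$ with $\ell(h) = v$. We call $\ell(g)$ the \emph{label} of $g$. A \emph{forward $\gr$-solution} only has to meet the demands $D_x$ with $x$ forward.
\end{definition}

\begin{definition}[Pattern of a Frame]
For a finite frame $F$, the pattern $\pat(F)$ has the worlds of $F$ as its points. Its edges $R^*_x$ and demands $D_x$ are as follows:
\begin{itemize}
\item $w R^*_x v$ \ifandonlyif $w R_x v'$ for some $v' \geq v$, and $w' R_x v$ for some $w' \geq w$;
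\item $w D_x v$ \ifandonlyif $v$ is a maximal element of $R_x(w)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:sol-valid}
If $\pat(F)$ has a $\gr$-solution, then $F$ validates $\lo(\gr)$.
\end{lemma}

\begin{proof}
Let $\ell : G \to \pat(F)$ be a solution, and put $g \leq g'$ \ifandonlyif $\ell(g) \leq \ell(g')$. As $F$ is finite and the demands are met, we have:
\begin{equation}\label{eq:lift}
\text{if } \ell(g) R_x v \text{ in } F, \text{ then } g R_x h \text{ for some } h \text{ with } \ell(h) \geq v.
\end{equation}
To check (F2), let $g \leq g'$ and $g R_x h$. Then $\ell(g) R_x v$ for some $v \geq \ell(h)$. By (F2) in $F$, we get $\ell(g') R_x v'$ for some $v' \geq v$, and (\ref{eq:lift}) yields $h' \geq h$ with $g' R_x h'$. So $G$ is a $\gr$-frame.

Pull any model on $F$ back along $\ell$. We show by induction that $g \Vdash A$ \ifandonlyif $\ell(g) \Vdash A$, which proves the lemma since $\ell$ is onto. The $\iimp$ case holds because $\ell$ maps $\up g$ onto $\up \ell(g)$. The $\dia{x}$ case follows from (\ref{eq:lift}) and the first condition defining $R^*_x$.

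Suppose $\ell(g) \Vdash [x]B$ and $g \leq g' R_x h$. The second condition defining $R^*_x$ gives $\ell(h) \in R_x(\up \ell(g))$, so $h \Vdash B$. Conversely, suppose $\ell(g) \leq w R_x v$ and $v \nVdash B$. Choose $h$ with label $v$. By (\ref{eq:lift}) for $\conv{x}$, there is a $g'$ with $g' R_x h$ and $\ell(g') \geq w$. Hence $g \nVdash [x]B$.
\qed
\end{proof}

\begin{lemma}\label{lem:valid-sol}
Let $F$ be a finite frame.
\begin{enumerate}
\item If $F$ validates $\lo(\gr)$, then $\pat(F)$ has a $\gr$-solution.
\item If $F$ validates $\lof(\gr)$, and $\gr$ is forward or is $\dir$, then $\pat(F)$ has a forward $\gr$-solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $W$ be the set of worlds of $F$, and take an atom $p_U$ for each upset $U$. Let $\Delta$ be the conjunction of $p_W$, $p_\emptyset \iimp \bot$, and all formulae
\begin{align*}
p_{U \cap U'} &\ieq (p_U \land p_{U'}), & p_{\dia{x}U} &\ieq \dia{x}p_U,\\
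p_{U \cup U'} &\ieq (p_U \lor p_{U'}), & p_{[x]U} &\iimp [x]p_U.
\end{align*}
If a world $g$ of any model satisfies $\Delta$, then $\{U \mid g \Vdash p_U\}$ is a prime filter of upsets of $F$. It therefore equals $\{U \mid \ell(g) \in U\}$ for a unique $\ell(g) \in W$.

Suppose $g R_x h$, where both worlds satisfy $\Delta$. Taking $U = \up \ell(h)$ gives $\ell(g) \in \dia{x}U$. Taking $U = R_x(\up \ell(g))$, which is an upset by (F1), gives $\ell(g) \in [x]U$ and hence $\ell(h) \in U$. Together these say that $\ell(g) R^*_x \ell(h)$.

Next suppose that $g$ and its $x$-successors satisfy $\Delta$, and that $\ell(g) D_x v$. Then $g \Vdash \dia{x}p_{\up v}$, so $g R_x h$ for some $h$ with $\ell(h) \geq v$. By the previous paragraph, $\ell(h)$ lies below a member of $R_x(\ell(g))$. Maximality of $v$ now gives $\ell(h) = v$.

Fix $w \in W$. For each $n$, the formula
$$
\Big(p_{\up w} \land \bigwedge_{|r| \leq n} [r]\Delta\Big) \iimp p_{W \setminus \dn w}
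$$
fails at $w$ when every $p_U$ is interpreted by $U$. It is thus not in $\lo(\gr)$, so some world $g$ of a model on a $\gr$-frame satisfies its antecedent but not its consequent. Then $\ell(g) = w$, the map $\ell$ is a homomorphism on the worlds within $n$ steps of $g$, and it meets the demands at worlds fewer than $n$ steps from $g$.

For each $n$, these are first-order conditions on a $\gr$-graph with a constant for $g$ and unary predicates for the labels. By compactness, one such structure satisfies them for all $n$. Its points reachable from $g$ form a $\gr$-graph, on which $\ell$ is a homomorphism meeting all demands. The disjoint union of these graphs over all $w$ is a solution.

For the second claim, use only forward $x$ and $r$, and keep the points reachable from $g$ by forward walks. They still form a $\gr$-graph, since they contain every forward walk starting at one of them, and every $a\conv{a}$-walk between two of them.
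\qed
\end{proof}

\begin{theorem}[Finite Frames]\label{thm:finite}
A finite frame $F$ validates $\lo(\gr)$ \ifandonlyif $\pat(F)$ has a $\gr$-solution.
\end{theorem}

\begin{proof}
By Lem.~\ref{lem:sol-valid} and~\ref{lem:valid-sol}.
\qed
\end{proof}

\begin{proposition}[Tractable Cases]\label{prop:easy}
Recognition for $\lo(\gr)$ takes polynomial time in each of the following cases:
\begin{enumerate}
\item every inclusion of $\gr$ is context-free or a seriality condition;
\item every inclusion $s \inc t$ of $\gr$ has $|s| \leq 1$;
\item the input is restricted to frames in which $\leq$ is equality.
\end{enumerate}
\end{proposition}

\begin{proof}
In case 1, we need only test the axioms of Thm.~\ref{thm:lyon}. A seriality axiom is valid \ifandonlyif the relation is serial. Diamonds preserve unions and boxes preserve intersections. So the first half of a path axiom need only be tested on the sets $\up w$, and the second half on the complements of the sets $\dn w$.

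In case 2, surjective homomorphic images of $\gr$-graphs are $\gr$-graphs. Hence $\pat(F)$ has a solution \ifandonlyif some subgraph containing all points and demands is a $\gr$-graph. Repeatedly delete any edge, with its converse, that violates an inclusion with $|s| = 1$. This yields the greatest subgraph satisfying those inclusions. It remains to check that it contains the demands and satisfies the inclusions with $s = \varepsilon$.

In case 3, we have $R^*_x = R_x = D_x$. Walks therefore lift to any solution and project back, so a solution exists \ifandonlyif $F$ is itself a $\gr$-frame.
\qed
\end{proof}

\section{From Patterns to Frames}\label{sec:frames}

Call a grammar \emph{strict} if it is forward and none of its inclusions is context-free. Throughout this section, $\gr$ is either strict or $\dir$. We encode an arbitrary pattern in a frame by placing an extra successor above each successor that is not demanded.

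\begin{definition}[Frame of a Pattern]\label{def:frame}
The structure $\fr(P)$ contains the graph $P$, whose points are called \emph{low}, and the following \emph{upper} points:
\begin{itemize}
\item an \emph{exit} $e(w,x)$ for each low $w$ and each $x \in \Sigma$;
\item a \emph{shadow} $e(w,x,v)$ whenever $w R_x v$ in $P$ but not $w D_x v$;
\item two \emph{poles}, one \emph{positive} and one \emph{negative}.
\end{itemize}
An exit $e(w,x)$ or shadow $e(w,x,v)$ is \emph{owned} by $w$ and receives an $x$-edge from $w$. It is positive if $x$ is forward, and negative otherwise.

For each forward $x$ and all upper $z, z'$, possibly equal, we put $z R_x z'$. There is one exception: if $\gr$ is strict, we omit this edge when $z$ is positive and $z'$ is negative.

The strict order places each low point below both poles, and places $v$ below each shadow $e(w,x,v)$. There are no other strict inequalities.
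\end{definition}

We will use two immediate properties of this construction.
\begin{itemize}
\item[(P1)] Up to converse, an upper point has at most one edge to a low point.
\item[(P2)] If $\gr$ is strict, no forward edge moves backward in the sequence of zones \emph{negative, low, positive}.
\end{itemize}

\begin{lemma}\label{lem:structure}
$\fr(P)$ is a frame with no chain of three worlds. The edges of $\pat(\fr(P))$ are exactly those of $\fr(P)$. Its demands are those of $P$, together with all edges ending at an upper point.
\end{lemma}

\begin{proof}
Low points are minimal and upper points are maximal, which gives the claim about chains. For (F2), let $w < z$ and $w R_x v$. If $v$ is low, the pole with the sign of $z$ is an $x$-successor of $z$ above $v$. If $v$ is upper, it is positive for forward $x$ and negative otherwise. In both cases $z R_x v$.

Suppose $w R^*_x v$. If either point is upper, its maximality gives $w R_x v$. If both are low, an $x$-successor of $w$ above $v$ must be $v$ or $e(w,x,v)$, and again $w R_x v$.

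Finally, an upper successor is always maximal. A low $x$-successor of an upper point $z$ is not maximal in $R_x(z)$, since this set contains a pole. A low $x$-successor $v$ of a low point $w$ is maximal in $R_x(w)$ exactly when $e(w,x,v)$ is absent.
\qed
\end{proof}

\begin{lemma}\label{lem:complete}
If $P$ has a $\gr$-solution, then $\fr(P)$ validates $\lo(\gr)$. If moreover all demands of $P$ are forward, then $\fr(P)$ validates $\los(\gr)$.
\end{lemma}

\begin{proof}
Let $\ell : G \to P$ be a solution. Give each $g \in G$ its own copy of every point owned by $\ell(g)$, attached by the same edge. Add the two poles, and join upper points according to their signs as in Def.~\ref{def:frame}. Call the result $\widehat{G}$, and label each new point by its original. By Lem.~\ref{lem:structure}, this is a surjective homomorphism onto $\pat(\fr(P))$ that meets all demands. Properties (P1) and (P2) also hold in $\widehat{G}$.

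We check that $\widehat{G}$ is a $\gr$-graph. Let $s \inc t$ be in $\gr$, and take an $s$-walk from $g$ to $g'$.

Suppose first that $\gr$ is strict. If $g'$ is positive, use the first character of $t$ to move from $g$ to a positive exit or pole. Since $|t| \geq 2$, the rest of $t$ takes us to $g'$ through positive points. The case of negative $g$ is symmetric. Otherwise, (P2) shows that the walk lies in $G$, which supplies a $t$-walk.

Suppose next that $\gr = \dir$. If one endpoint is upper, any upper $a$-successor of the other is a common successor. If both are low and the middle point is upper, then $g = g'$ by (P1), and an exit is a common successor. Otherwise the walk lies in $G$. Thus $\widehat{G}$ is a solution, and Lem.~\ref{lem:sol-valid} gives the first claim.

For the second claim, call a graph endomorphism $f$ of $\widehat{G}$ \emph{raising} if $\ell(f(h)) \geq \ell(h)$ for all $h$. We need two facts.
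\begin{itemize}
\item[(a)] If $\ell(g) \leq w$, then $\ell(f(g)) = w$ for some raising $f$.
\item[(b)] If $w R_x v$ in $\fr(P)$ with $x$ forward, there is a $w' \geq w$ such that every point labeled $w'$ has an $x$-successor labeled $v$.
\end{itemize}
For (a), use the identity if $w = \ell(g)$. Otherwise $g$ is low and $w$ is upper. Send $g$ to a copy of $w$, send all other low points to the pole with the sign of $w$, and fix the upper points. Edges are preserved because upper points of equal sign are joined by all characters, and because any upper point has all forward edges to positive points and from negative points. For (b), take $w' = w$ if $w$ or $v$ is upper. If both are low, take $w' = e(v,\conv{x},w)$, which exists because all demands are forward.

We now define a first-order frame. Its stages are the finite sequences $k = (f_1, \ldots, f_n)$ of raising endomorphisms, ordered by extension. The domain of $G_k$ is $\widehat{G} \times \{0, \ldots, n\}$. The \emph{value} of $(g,i)$ at stage $k$ is $f_n(\cdots f_{i+1}(g) \cdots)$, and two elements are joined by an edge \ifandonlyif their values are. Domains and relations increase with $k$. Each $G_k$ is a $\gr$-graph, because the value map is onto and so a non-empty walk between two values lifts to a walk between any elements having those values.

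Let $\lambda(k,d)$ be the label of the value of $d$ at stage $k$. By (a), $\lambda$ maps the worlds above $(k,d)$ onto $\up\lambda(k,d)$. It maps the $x$-successors of $(k,d)$ into $R_x(\lambda(k,d))$, reaching all maximal elements. For forward $x$, (a) and (b) show that it maps $R_x(\up(k,d))$ onto $R_x(\up\lambda(k,d))$. By induction, pulling a model back along $\lambda$ therefore preserves and reflects the truth of forward formulae. As $\lambda$ is onto, $\fr(P)$ validates $\los(\gr)$.
\qed
\end{proof}

For the converse direction we use a slightly weaker notion of solution. For strict $\gr$, a \emph{weak solution} is simply a forward solution. A weak $\dir$-solution is defined like a forward one, except that two $a$-successors of a point need a common $a$-successor only when their labels differ.

\begin{lemma}\label{lem:extract}
If $\fr(P)$ validates $\lof(\gr)$, then $P$ has a weak $\gr$-solution.
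\end{lemma}

\begin{proof}
Take a forward solution of $\pat(\fr(P))$ by Lem.~\ref{lem:valid-sol}, and restrict it to the points with low labels. By Lem.~\ref{lem:structure}, we obtain a surjective homomorphism onto $P$ that meets the forward demands. If $\gr$ is strict, (P2) shows that a forward walk between retained points stays among them. If $\gr = \dir$, (P1) shows that a common successor of two points with different low labels has a low label.
\qed
\end{proof}

\begin{remark}
For strict $\gr$, the same restriction turns a solution into a solution. Recognition for $\lo(\gr)$ and solvability of patterns over $\gr$ are thus polynomial-time equivalent.
\end{remark}

\section{Undecidability}\label{sec:undec}

Say that $\gr$ \emph{encodes} a decision problem if from each instance one can compute a pattern, with only forward demands, that has a $\gr$-solution if the instance is positive and no weak $\gr$-solution if it is negative.

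A \emph{tile system} is a finite non-empty set $T$ with binary relations $H$ and $V$. A \emph{tiling} of a subset of $\mathbb{Z}^2$ assigns tiles to its points so that each step to the right respects $H$ and each step upward respects $V$. Whether $\mathbb{Z}^2$ can be tiled is $\Pi^0_1$-complete~\cite{Ber66}. By compactness, it suffices to tile arbitrarily large squares.

\begin{lemma}\label{lem:com}
$\com$ encodes the tiling problem.
\end{lemma}

\begin{proof}
The pattern has points $T \cup \{\alpha, \beta\}$ and edges
$$
R_a := H \cup (T \times \{\alpha\}) \cup \{(\alpha,\beta)\}, \qquad
R_b := V \cup (\{\alpha\} \times T) \cup \{(\beta,\alpha)\}.
$$
Its only demands are $\alpha D_a \beta$ and $\beta D_b \alpha$.

Given a tiling, take the points $(i,j) \in \mathbb{Z}^2$ with $j \geq i-1$, with $a$-edges going right and $b$-edges going up. This is a $\com$-graph. Label $(i,j)$ by $\beta$ if $j = i-1$, by $\alpha$ if $j = i$, and by its tile otherwise. Adding an isolated point for each unused tile gives a solution.

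Conversely, the demands give any weak solution a staircase
$$
g_{0,0} \, R_a \, g_{1,0} \, R_b \, g_{1,1} \, R_a \, g_{2,1} \, R_b \, g_{2,2} \cdots
$$
in which each $g_{i,i}$ has label $\alpha$. We proceed by induction on $j - i \geq 0$. From $g_{i,j} R_a g_{i+1,j} R_b g_{i+1,j+1}$, commutation gives a point $g_{i,j+1}$ such that $g_{i,j} R_b g_{i,j+1} R_a g_{i+1,j+1}$. Its label is a $b$-successor of $\alpha$ or of a tile, and hence is a tile. We obtain a tiling of $\{(i,j) \mid 0 \leq i < j\}$, which contains arbitrarily large squares.
\qed
\end{proof}

\begin{lemma}\label{lem:dir}
$\dir$ encodes the tiling problem.
\end{lemma}

\begin{proof}
Take new symbols $o$, $\alpha$, and $\beta$, and put
\begin{align*}
H' &:= H \cup \{(o,\alpha), (\alpha,\alpha)\} \cup (\{\beta\} \times T),\\
V' &:= V \cup \{(o,\beta), (\beta,\beta)\} \cup (\{\alpha\} \times T).
\end{align*}
The points of the pattern are the pairs $(c,\tau)$ of a \emph{color} $c \in \mathbb{Z}_3$ and a \emph{symbol} $\tau \in T \cup \{o,\alpha,\beta\}$. There is an $a$-edge from $(c,\tau)$ to $(c+1,\tau')$ if $\tau H' \tau'$, and to $(c-1,\tau')$ if $\tau V' \tau'$. The demands are the $a$-edges whose target has symbol $\alpha$ or $\beta$.

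The quadrant $\mathbb{N}^2$, with $a$-edges going both right and up, is a $\dir$-graph. Given a tiling, put $o$ at the origin, $\alpha$ and $\beta$ on the rest of the horizontal and vertical axes, and the tiles elsewhere. For each $c \in \mathbb{Z}_3$, take a copy in which $(i,j)$ has color $c+i-j$. These three copies, with isolated points for unused labels, form a solution.

Conversely, choose a point $g_{0,0}$ labeled $(0,o)$ in a weak solution. The demands give walks from it through points $g_{i,0}$ labeled $(i,\alpha)$ and points $g_{0,j}$ labeled $(-j,\beta)$. Suppose $g_{i,j}$ has color $c = i-j$, and its successors $g_{i+1,j}$ and $g_{i,j+1}$ have colors $c+1$ and $c-1$. Their labels differ, so they have a common successor $g_{i+1,j+1}$. Every edge changes the color, so this point has color $c$. Its symbol is therefore a $V'$-successor of that of $g_{i+1,j}$ and an $H'$-successor of that of $g_{i,j+1}$. Inductively, the latter is $\beta$ or a tile, so the new symbol is a tile. Thus the points with $i,j \geq 1$ are tiled.
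\qed
\end{proof}

Quasi-density produces rows that stretch at every step, instead of a square grid. We therefore simulate a machine directly and fill the extra space with padding.

\begin{lemma}\label{lem:qd}
For $2 \leq m < n$, the grammar $\qd_{m,n}$ encodes the problem of whether a Turing machine runs forever on the empty input.
\end{lemma}

\begin{proof}
All edges in this proof are $a$-edges, and an \emph{$i$-walk} is an $a^i$-walk. Put $\mu := m-1$, $\nu := n-1$, and $M := n+1$. Note that $1 \leq \mu < m \leq \nu$.

\smallskip
\noindent\emph{The computation.}
Write the configurations of the given deterministic machine as one-way infinite words, attaching the state to the scanned cell. We can compute a deterministic letter-to-letter transducer, with initial state $q_0$ and extra letters $\mathtt{s}$, $\mathtt{h}$, and $\#$, that behaves as follows. It copies $\#$ without changing state. On $\mathtt{s}^\omega$ it writes the initial configuration. On a configuration it writes $\#$ followed by the next configuration, which it can do by remembering two cells. It writes $\mathtt{h}$ for a cell carrying the halting state.

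Let row $0$ be $\mathtt{s}^\omega$. Obtain row $r+1$ by running the transducer on row $r$ and inserting $\nu-\mu$ copies of $\#$ after every $\mu$ output letters. Each input block of length $\mu$ thus gives an output block of length $\nu$. The machine halts \ifandonlyif some row contains $\mathtt{h}$.

Let $C$ be the graph with a point $c_{r,i}$ for the $i$-th letter of row $r$, where $i \geq 1$, and an origin $o = c_{r,0}$ common to all rows. It has \emph{row edges} from $c_{r,i}$ to $c_{r,i+1}$ for $i \geq 0$, and \emph{rungs} from $c_{r+1,k\nu}$ to $c_{r,k\mu+1}$ for $k \geq 1$. For all $r,k \geq 0$, the points
\begin{equation}\label{eq:cell}
c_{r+1,k\nu} \quad \text{and} \quad c_{r,(k+1)\mu+1}
\end{equation}
are joined by an $m$-walk that goes first to $c_{r,k\mu+1}$. They are also joined by an $n$-walk that follows row $r+1$ and ends with a rung.

\smallskip
\noindent\emph{Types.}
For $i \geq 1$, the \emph{type} of $c_{r,i}$ records its \emph{row} $r$ and \emph{position} $i$, both modulo $M$. It also records a \emph{window}: the $m$ letters of the row ending at $i$, padded on the left with $\mathtt{s}$. The type of $c_{r+1,k\nu}$ additionally has a \emph{port} $(q,j)$, where $q$ is the state after reading $k\mu$ letters of row $r$, and $j = k\mu+1$ modulo $M$. The origin has a special type with no row, position $0$, window $\mathtt{s}^m$, and port $(q_0,1)$. Below, types range over this special type and all the finitely many tuples of a row, a position, a window, and an optional port.

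A pair of types $(\tau,\tau')$ is \emph{critical} if:
\begin{itemize}
\item $\tau$ has a port $(q,j)$;
\item $\tau'$ is not special and has position $j+\mu$;
\item $\tau$ is special, or its row is one more than that of $\tau'$.
\end{itemize}
For such a pair, run the transducer from $q$ on the first $\mu$ letters of the window of $\tau'$. This gives a state $q'$ and a padded output block. Define types $\tau_1, \ldots, \tau_\nu$ as follows. The row of $\tau_i$ is one more than that of $\tau'$, and its position is $i$ more than that of $\tau$. Its window results from shifting the first $i$ letters of the output block into the window of $\tau$. Only $\tau_\nu$ has a port, namely $(q', j+\mu)$.

The types of the points in (\ref{eq:cell}) form a critical pair, and for that pair $\tau_i$ is the type of $c_{r+1,k\nu+i}$.

\smallskip
\noindent\emph{The core of the pattern.}
The core contains a point $o$ of the special type. For each $i \in \mathbb{Z}_M$, it contains a point $z_i$ with row $0$, position $i$, window $\mathtt{s}^m$, and no port. For each critical pair whose output block avoids $\mathtt{h}$, it contains a \emph{cell}, consisting of points $(\tau,\tau',i)$ of type $\tau_i$ for $1 \leq i \leq \nu$. Its row edges go:
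\begin{itemize}
\item from $o$ to $z_1$, and from $z_i$ to $z_{i+1}$ (these are the only demands);
\item from each point of type $\tau$ to $(\tau,\tau',1)$;
\item from $(\tau,\tau',i)$ to $(\tau,\tau',i+1)$ for $i < \nu$.
\end{itemize}
Its rungs go from $(\tau,\tau',\nu)$ to each point of type $\tau'$. No edge enters $o$. A row edge increases the position by one, and keeps the row unless it leaves $o$. A rung decreases the row by one, and leads from a point with port $(q,j)$ to a point at position $j$.

We claim that an $n$-walk in the core whose endpoints have critical types $(\tau,\tau')$ must run through the cell of $(\tau,\tau')$. Let $(q,j)$ be the port of $\tau$. If the walk starts at $o$, it contains a rung, since it would otherwise end at position $n$ instead of $m$. This rung is not its first edge. If the walk starts elsewhere, it contains exactly one rung, since $n < M$. Again the rung is not the first edge, as the walk would then end at position $j+\nu$ instead of $j+\mu$. No rung is reachable from a point $z_i$. So in both cases the first edge enters the cell of some pair $(\tau,\tau'')$, the first $\nu$ edges lead to the end of that cell, and the last edge is a rung. This forces $\tau'' = \tau'$ and proves the claim.

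\smallskip
\noindent\emph{The rest of the pattern.}
Call a pair of points critical if both are in the core and their types form a critical pair. Give each core point the \emph{coordinates} $(0,0)$. For each non-critical pair of core points, add a path of $n$ edges from the first to the second, through new points with coordinates $(i,n-i)$ for $0 < i < n$. Next, add a \emph{hub} with coordinates $(d,e)$ whenever $1 \leq d,e \leq n$ and $d+e > n$. Put an edge from a point with coordinates $(d,e)$ to one with coordinates $(d',e')$ whenever at least one of them is a hub and
$$
d' \leq d+1 \quad \text{and} \quad e \leq e'+1.
$$
This completes the pattern.

All edges satisfy these inequalities. Hence a walk between core points through a hub with coordinates $(d,e)$ has length at least $d+e > n$. An $n$-walk between core points therefore stays in the core or is one of the added paths. So the claim above holds in the whole pattern.

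On the other hand, every non-critical pair is joined by an $n$-walk whose interior avoids the core. For two core points, use the added path. Otherwise their coordinates $(d,e)$ and $(d',e')$ satisfy $d+e' \geq 1$, and we can use the hubs with coordinates
$$
\big(\min(n,\,d+i),\ \min(n,\,e'+n-i)\big), \qquad 0 < i < n.
$$

\smallskip
\noindent\emph{A weak solution excludes halting.}
Fix a point $g$ labeled $o$ in a weak solution. For each $r$, we construct a walk $g = g_{r,0}, g_{r,1}, \ldots$ whose labels have the types of $c_{r,0}, c_{r,1}, \ldots$. The demands provide the walk for $r = 0$.

Suppose we have the walk for $r$, and the walk for $r+1$ up to a point $g_{r+1,k\nu}$ with an edge to $g_{r,k\mu+1}$. For $k = 0$, this point is $g$. There is then an $m$-walk, and hence an $n$-walk, from $g_{r+1,k\nu}$ to $g_{r,(k+1)\mu+1}$. By the claim, the interior of the $n$-walk is labeled by the corresponding cell. This gives the next $\nu$ points and the edge needed for $k+1$. In particular, that cell exists, so its output block avoids $\mathtt{h}$. Thus no row contains $\mathtt{h}$.

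\smallskip
\noindent\emph{An infinite run gives a solution.}
Suppose no row contains $\mathtt{h}$. Label the origin of $C$ by $o$, the rest of row $0$ by the points $z_i$, and the other rows by their cells. This is a homomorphism that meets the demands.

The endpoints of any $m$-walk in $C$ with critical labels have the form (\ref{eq:cell}). Indeed, a walk from $o$ stays in one row, because $m \leq \nu$. Any other such walk starts at a port and has exactly one rung. This must be its first edge, since the next port in the row is $\nu \geq m$ edges away. So all these $m$-walks already have matching $n$-walks.

Now extend $C$ in $\omega$ rounds. In each round, for every pair joined by an $m$-walk and having non-critical labels, add a fresh path of $n$ edges between them. Label it along a walk of the pattern whose interior avoids the core. Only points of $C$ ever have core labels.

No new $m$-walk between points of $C$ arises. Otherwise, choose a fresh path that the walk uses, from the latest possible round. The walk must traverse that path completely, which is impossible as $m < n$. The union of the rounds is therefore a $\qd_{m,n}$-graph. Unused labels have no demands, so adding isolated points for them gives a solution.
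\qed
\end{proof}

\begin{theorem}[Undecidability of Recognition]\label{thm:main}
Let $\gr$ be $\com$, $\dir$, or $\qd_{m,n}$ with $2 \leq m < n$. For every set $\Lambda$ such that
$$
\lof(\gr) \subseteq \Lambda \subseteq \lo(\gr) \cup \los(\gr),
$$
recognition is $\Pi^0_1$-hard, even on frames with no chain of three worlds. For each of $\lo(\gr)$, $\lof(\gr)$, and $\los(\gr)$, it is $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
By Lem.~\ref{lem:com}--\ref{lem:qd}, the grammar encodes a $\Pi^0_1$-complete problem. Map an instance to $\fr(P)$, where $P$ is its pattern. For a positive instance, this frame validates $\lo(\gr) \cup \los(\gr)$ by Lem.~\ref{lem:complete}. For a negative instance, it does not validate $\lof(\gr)$ by Lem.~\ref{lem:extract}. The upper bound holds because the three logics are recursively enumerable and validity of a single formula on a finite frame is decidable.
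\qed
\end{proof}

\begin{corollary}\label{cor:nfa}
No logic $\Lambda$ as in Thm.~\ref{thm:main} is generated from finitely many axioms by substitution, modus ponens, and necessitation. No second-order sentence defines its class of finite frames.
\end{corollary}

\begin{proof}
The rules preserve validity on a frame. Finitely many axioms, or one second-order sentence, can be checked on a finite frame.
\qed
\end{proof}

By Prop.~\ref{prop:easy}, the inclusions of $\com$ and $\dir$ are as short as a single inclusion with undecidable recognition can be. We also obtain a dichotomy for quasi-density: for $m < n$, recognition for $\lo(\qd_{m,n})$ takes polynomial time if $m \leq 1$, and is $\Pi^0_1$-complete otherwise. Furthermore, the first two tractable cases cannot be combined.

\begin{corollary}
Recognition for $\lo(\{ab \inc c,\ c \inc ba\})$ is $\Pi^0_1$-complete.
\end{corollary}

\begin{proof}
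Call this logic $\Lambda$. For a frame $F$ over $a$, $b$, and their converses, let $F^c$ be its expansion by $R_c := R_{ab}$. If $F^c$ validates $\Lambda$, then $F$ validates $\lo(\com) \subseteq \Lambda$. Conversely, obtain $A^*$ from $A$ by replacing $c$ with $ab$ and $\conv{c}$ with $\conv{b}\conv{a}$. For any frame $G$, the expansion $G^c$ validates $A$ \ifandonlyif $G$ validates $A^*$. Applied to $\com$-frames, this shows that $A \in \Lambda$ implies $A^* \in \lo(\com)$. So $F^c$ validates $\Lambda$ whenever $F$ validates $\lo(\com)$.
\qed
\end{proof}

One might still hope for an effective description of the grammars to which Thm.~\ref{thm:lyon} extends. We rule this out with a collapsing argument in the style of Markov~\cite{Mar51}.

\begin{theorem}[Undecidability of Completeness]\label{thm:meta}
There is a finite alphabet over which no decidable set of grammars contains every forward $\gr$ for which $\hil(\gr)$ axiomatizes $\lo(\gr)$, while excluding every forward $\gr$ for which recognition for $\lo(\gr)$ is undecidable. In particular, completeness of $\hil(\gr)$ and finite axiomatizability of $\lo(\gr)$ are undecidable properties of $\gr$.
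\end{theorem}

\begin{proof}
Take disjoint, recursively inseparable, recursively enumerable sets $X$ and $Y$. Take a deterministic machine that halts and accepts on $X$, and halts and rejects on $Y$. Post's encoding of machines~\cite{Pos47} gives a finite string rewriting system $\Rightarrow$ whose rules have non-empty sides, a letter $d$, and computable non-empty words $u_n$ with the following properties. If $n \in X$, then $u_n \Rightarrow^* d$. If $n \in Y$, then $u_n$ has finitely many descendants, none containing $d$.

The forward characters will be the letters of this system and four new characters $a,b,l,r$. Let $\gr_n$ contain $s \inc t$ for each rule $s \Rightarrow t$, together with
$$
ab \inc ba, \qquad \varepsilon \inc l u_n r, \qquad ldr \inc z, \qquad xyldr \inc z
$$
for all forward $x,y,z$.

Let $n \in X$. By monotonicity of the modalities, the inclusions whose path axioms are derivable are closed under transitivity and under adding a common prefix or suffix. So $\hil(\gr_n)$ derives the path axiom of $\varepsilon \inc ldr$, and then those of all inclusions $\varepsilon \inc z$ and $xy \inc z$ with $x,y,z$ forward. These inclusions form a context-free grammar $\gr'$. In a $\gr'$-frame, all forward relations are the same preorder, so the frame is a $\gr_n$-frame. Hence $\lo(\gr_n) \subseteq \lo(\gr')$, and $\hil(\gr_n)$ is complete by Thm.~\ref{thm:lyon}.

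Let $n \in Y$, and let $N$ be the finite set of suffixes of descendants of $u_n$. It is closed under rewriting and under taking suffixes. For each letter $x$ of the rewriting system, put $v R_x v'$ \ifandonlyif $v \Rightarrow^* xv'$. For non-empty $s$, it follows that $v R_s v'$ \ifandonlyif $v \Rightarrow^* sv'$. Thus $N$ satisfies the inclusions that come from rules, has a $u_n$-walk, and has no $d$-edge. Let $R_l$ and $R_r$ be the universal relation on $N$.

For a graph or frame $G$ over $a$, $b$, and their converses, form $G \times N$. Here $R_a$, $R_b$, and the order act on the first coordinate, while the other relations act on the second. In each case the remaining coordinate is fixed. If $G$ is a frame, so is $G \times N$. If $G$ is a $\com$-graph, then $G \times N$ is a $\gr_n$-graph, the last two families of inclusions holding vacuously.

Let $F$ be a finite frame. A $\com$-solution $G$ of $\pat(F)$ gives a $\gr_n$-solution $G \times N$ of $\pat(F \times N)$. Indeed, the edges and demands for $a$, $b$, and their converses are computed within each copy of $F$, and all other edges lift. By Thm.~\ref{thm:finite}, if $F$ validates $\lo(\com)$, then $F \times N$ validates $\lo(\gr_n)$. The converse holds because $\lo(\com) \subseteq \lo(\gr_n)$ and the reduct of $F \times N$ to the smaller alphabet is a disjoint union of copies of $F$. So recognition for $\lo(\gr_n)$ is undecidable by Thm.~\ref{thm:main}, and this logic is not finitely axiomatizable.

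A decidable set as in the statement would therefore separate $X$ from $Y$.
\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We characterized the finite frames of the intuitionistic logic of an arbitrary finite grammar. For the context-free grammars of~\cite{Lyo21}, these frames can be recognized in polynomial time. For commutation, directedness, and $R^m \subseteq R^n$ with $2 \leq m < n$, they cannot be recognized by any algorithm. Nor can an algorithm tell for which grammars the completeness theorem survives.

Two questions remain. First, we have not classified recognition for all single inclusions. The conditions $R^m \subseteq R^n$ with $m > n \geq 2$ are a natural next case, since their witnesses shorten walks and the proof of Lem.~\ref{lem:qd} no longer applies. Second, our result for first-order frames concerns forward formulae, and it would be interesting to extend it to formulae with converse modalities.

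\end{document}
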